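# A Direct Proof of the LMI Conditions for Parameter Dependent Robust Invariant Sets, with a Corrected Performance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the *Linear Matrix Inequality* (LMI) conditions of Gupta, Mejari, Falcone and Piga for *Robust Control Invariant* (RCI) sets of discrete-time polytopic *Linear Parameter-Varying* (LPV) systems. Each LMI is averaged over the scheduling parameter and evaluated at an explicit vector, so that all slack variables cancel. Neither Finsler's lemma nor a Schur complement is needed. The invariance and constraint statements are proved under their original hypotheses. The performance statement, as printed in the arXiv text, is false for time-varying parameters, as a two-state example shows. We prove it for arbitrary parameter variation after correcting one index. We also prove it with the printed LMIs when the Lyapunov variable is constant along the scheduling sequence.

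## 1 Introduction

An RCI set is a region of the state space in which an admissible controller can hold the state, whatever the disturbance does (Blanchini & Miani 2015). For an LPV system with a measured scheduling parameter, both the set and the controller may depend on that parameter. Gupta et al. (2023), cited below as [GMFP], compute such parameter dependent RCI (PD-RCI) sets by semidefinite programming. Their method rests on two feasibility theorems, one for a fixed and one for a parameter dependent set description.¹

The proof in [GMFP] combines the S-procedure, Finsler's lemma, congruence transformations, Schur complements and five applications of a matrix linearization inequality. It passes through the inverses of five families of auxiliary matrices. Later derivations of similar dilated LMIs dispense with Finsler's lemma but keep the other tools (Mejari & Gupta 2023, Theorem 4; Mejari et al. 2023, Theorem 3). Mulagaleti et al. (2023) treat PD-RCI sets with a different parameterization and different conditions.

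We read the conclusions directly from the final LMIs. The results are:

- *Invariance and constraints:* invariance is the sum of two quadratic forms, and constraint satisfaction is a third. This proves part *i* of both theorems with unchanged hypotheses.
- *Performance:* the leading block of the performance LMI is itself a storage function, so two more evaluations bound the disturbance-free cost. For arbitrary parameter variation, one block needs an independent vertex index.
- *Need for the correction:* there is a system that satisfies all the printed LMIs although the corresponding problems have no solution. Part *ii* therefore cannot be proved as printed.

The closest earlier argument is that of Mejari & Gupta (2023, Theorem 3), who test an undilated LMI on a vector containing the successor state. Removing a slack variable by restricting an LMI to a subspace is standard for the dilated conditions of de Oliveira et al. (1999). Separate indices for the current and the next parameter go back to Daafouz & Bernussou (2001), and bounding the cost by telescoping is as in Kothare et al. (1996). The LMIs themselves are due to [GMFP]. What we add is the choice of test vectors that eliminates the intermediate inequalities, together with the counterexample.

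Section 2 proves two elementary facts, and Section 3 states the problems. Section 4 contains the main argument, from which Section 5 deduces the two theorems. The counterexample is in Section 6.

**Notation:** $\mathsf{He}(S)=S+S^\top$, $e_i$ is the $i$-th unit vector, $\mathbf 1$ is the vector of ones, and $*$ is the transpose of the opposite block. Absolute values and inequalities between vectors are entrywise. We write $S[v_1,\dots,v_r]=v^\top Sv$, where $v$ stacks $v_1,\dots,v_r$. A *multiplier* is a diagonal matrix with nonnegative entries. The unit simplex of $\mathbb R^{N_\xi}$ is $\Xi$, and $k,l,m$ range over $1,\dots,N_\xi$. For $\xi\in\Xi$, the *average* of a family with one or two upper indices is

$$S(\xi)=\sum_k\xi_kS^k\qquad\text{or}\qquad S(\xi)=\sum_{k,l}\xi_k\xi_lS^{k,l}.$$

Finally, $\{S^{k,l}\}\succeq0$ means that $S^{k,l}+S^{l,k}$ is symmetric positive semidefinite for all $k\le l$, and similarly for $\succ$.

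¹ These are Theorems 1 and 2 of arXiv:2009.09778, numbered 6 and 8 in another arXiv version. "Printed" always refers to the arXiv text. We have not compared it with the journal text.

## 2 Preliminaries

Both facts below are known. The first is the zeroth order Pólya test (Oliveira & Peres 2005). The second is the trivial direction of the S-procedure, combined with the scalar case of the linearization in Gupta et al. (2019).

**Lemma 1 (Averaging).** *If $\{S^{k,l}\}\succeq0$, then $S(\xi)\succeq0$ for all $\xi\in\Xi$. The same holds with $\succ$.*

**Proof.** We have $S(\xi)=\frac12\sum_{k,l}\xi_k\xi_l(S^{k,l}+S^{l,k})$, and the weights $\xi_k\xi_l$ are nonnegative with sum one. ∎

**Lemma 2 (Multiplier bound).** *Let $\Lambda$ be a multiplier and $|P\theta|\le\mathbf 1$. Then $(P^\top\Lambda P)[\theta]\le\operatorname{tr}\Lambda$. If $\Lambda\succ0$, then for any $P_0$ and any diagonal $\Lambda^0$, also*

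$$\big(\mathsf{He}(P^\top\Lambda^0P_0)-P_0^\top\Lambda^0\Lambda^{-1}\Lambda^0P_0\big)[\theta]\le\operatorname{tr}\Lambda .$$

**Proof.** Put $a=P\theta$, $b=\Lambda^0P_0\theta$ and $\Lambda=\operatorname{diag}(\lambda_r)$. The two forms are $\sum_r\lambda_ra_r^2$ and $\sum_r(2a_rb_r-b_r^2/\lambda_r)$. Now use $2a_rb_r-b_r^2/\lambda_r\le\lambda_ra_r^2\le\lambda_r$. ∎

## 3 Problem Statement

Consider the system

$$x^+=A(\xi)x+B(\xi)u+E(\xi)w,\qquad z=C(\xi)x+D(\xi)u, \tag{1}$$

where $^+$ marks the next time step and $\xi(t)\in\Xi$ is measured. The disturbance satisfies $|Gw|\le\mathbf 1$. The state and input must satisfy the $n_h$ inequalities $H_xx+H_uu\le\mathbf 1$. The candidate set and controller are

$$\mathcal S(\xi)=\{x:\ |P(\xi)W^{-1}x|\le\mathbf 1\},\qquad u=\bar K(\xi)W^{-1}x, \tag{2}$$

with $P^k\in\mathbb R^{n_p\times n_x}$ and $W$ invertible. In the coordinates $\theta=W^{-1}x$, the closed loop is

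$$x^+=W\theta^+=\big(A(\xi)W+B(\xi)\bar K(\xi)\big)\theta+E(\xi)w,\qquad z=\big(C(\xi)W+D(\xi)\bar K(\xi)\big)\theta. \tag{3}$$

**Definition 1.** $\mathcal S$ is a PD-RCI set if, for all $\xi,\xi^+\in\Xi$,

$$x\in\mathcal S(\xi),\ \ |Gw|\le\mathbf 1\quad\Longrightarrow\quad x^+\in\mathcal S(\xi^+). \tag{4}$$

The system constraints require, for all $\xi\in\Xi$,

$$x\in\mathcal S(\xi)\quad\Longrightarrow\quad H_xx+H_uu\le\mathbf 1. \tag{5}$$

Performance at a given level $\gamma$ along a scheduling sequence $\xi(\cdot)$ means

$$x(0)\in\mathcal S(\xi(0)),\ \ w\equiv0\quad\Longrightarrow\quad\sum_{t=0}^\infty\|z(t)\|_2^2\le\gamma. \tag{6}$$

The two problems of [GMFP] are the following. In each, (6) is imposed only when performance is wanted.

**Problem 1.** Given $P^k=P_{init}$ for all $k$, find $W$ and $\bar K^k$ such that (4), (5) and (6) hold for every scheduling sequence.

**Problem 2.** Given $W$, find $P^k$ and $\bar K^k$ with the same properties.

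## 4 Parameter Dependent Conditions for Invariance and Performance

For a multiplier $\Lambda$ of size $n_p$, define, for Problems 1 and 2 respectively,

$$\Phi^{k,l}_\Lambda=P_{init}^\top\Lambda P_{init}, \tag{7a}$$

$$\Phi^{k,l}_\Lambda=\mathsf{He}\big((P^k)^\top\Lambda^0P_0^l\big)-(P_0^k)^\top\Lambda^0\Lambda^{-1}\Lambda^0P_0^l. \tag{7b}$$

These are the blocks $\boldsymbol P^{k,l}$ of [GMFP]. In (7b), $\Lambda\succ0$, the $P_0^k$ are arbitrary, and each multiplier $\Lambda$ has its own arbitrary diagonal matrix $\Lambda^0$. In both cases, Lemma 2 gives the only property of $\Phi$ that we use:

$$W\theta\in\mathcal S(\xi)\quad\Longrightarrow\quad\Phi_\Lambda(\xi)[\theta]\le\operatorname{tr}\Lambda. \tag{8}$$

Throughout, $i=1,\dots,n_p$ and $j=1,\dots,n_h$. The matrices $\Lambda_i,\Gamma_i,\Pi_j,\Upsilon$ are multipliers, and $\phi_i>0$ are scalars. The matrices $X_i,Q^k$ are symmetric, while $Y_i,V_i^k,Z^k,F^k$ are arbitrary square matrices.

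### 4.1 Invariance and system constraints

Define

$$T_i^k=\begin{bmatrix}\mathsf{He}(W^\top Y_i)-Y_i^\top X_iY_i&*\\ \phi_ie_i^\top P^k&\phi_i\end{bmatrix},\qquad
R_j^{k,l}=\begin{bmatrix}2-\operatorname{tr}\Pi_j&e_j^\top(H_xW+H_u\bar K^l)\\ *&\Phi^{k,l}_{\Pi_j}\end{bmatrix},$$

$$M_i^{k,l}=\begin{bmatrix}\Phi^{k,l}_{\Lambda_i}&*&*&*\\ 0&G^\top\Gamma_iG&*&*\\ A^kW+B^k\bar K^l&E^k&\mathsf{He}(V_i^k)&*\\ 0&0&V_i^k&X_i\end{bmatrix}.$$

Their averages are obtained by replacing every upper index with the argument $\xi$. For instance, the $(3,1)$ block of $M_i(\xi)$ is $A(\xi)W+B(\xi)\bar K(\xi)$.

**Lemma 3.** *Suppose that $\operatorname{tr}\Lambda_i+\operatorname{tr}\Gamma_i\le\phi_i$, $T_i(\xi)\succ0$, $M_i(\xi)\succ0$ and $R_j(\xi)\succeq0$ for all $i$, $j$ and $\xi\in\Xi$. Then $W$ is invertible, each $\mathcal S(\xi)$ is bounded, and (4) and (5) hold.*

**Proof.** The diagonal blocks $X_i$ and $\Phi_{\Lambda_i}(\xi)$ of $M_i(\xi)$ are positive definite. If $W\theta=0$, then $T_i(\xi)[\theta,0]=-X_i[Y_i\theta]\le0$, so $\theta=0$. Hence $W$ is invertible, and $\mathcal S(\xi)$ is bounded by (8).

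Let $x=W\theta\in\mathcal S(\xi)$, $|Gw|\le\mathbf 1$ and $\sigma=\pm1$. Put $v=Y_i\theta^+$. By (3),

$$\begin{aligned}
0\le M_i(\xi)[\theta,w,-v,v]&=\Phi_{\Lambda_i}(\xi)[\theta]+\Gamma_i[Gw]-2v^\top x^++X_i[v],\\
0<T_i(\xi^+)[\theta^+,-\sigma]&=\phi_i-2\sigma\phi_i\,e_i^\top P(\xi^+)\theta^++2v^\top x^+-X_i[v].
\end{aligned}$$

In the first line, the two terms $\pm2v^\top V_i(\xi)v$ have cancelled. By (8) and Lemma 2, the first two terms on its right side total at most $\operatorname{tr}\Lambda_i+\operatorname{tr}\Gamma_i\le\phi_i$. Adding the two lines gives

$$0<2\phi_i\big(1-\sigma e_i^\top P(\xi^+)\theta^+\big).$$

This holds for every $i$ and both signs, which proves (4). Finally, (8) gives

$$0\le R_j(\xi)[1,-\theta]\le2-2e_j^\top(H_xx+H_uu),$$

which is (5). ∎

### 4.2 Performance

Define

$$N_m^{k,l}=\begin{bmatrix}\mathsf{He}(W)-Q^k&*&*&*&*\\ A^kW+B^k\bar K^l&\mathsf{He}(Z^k)&*&*&*\\ 0&Z^k&Q^m&*&*\\ C^kW+D^k\bar K^l&0&0&\mathsf{He}(F^k)&*\\ 0&0&0&F^k&I\end{bmatrix},\qquad
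L^{k,l}=\begin{bmatrix}\gamma-\operatorname{tr}\Upsilon&*&*\\ 0&\Phi^{k,l}_\Upsilon&*\\ 0&W&Q^k\end{bmatrix}.$$

The matrix printed in [GMFP] is $N^{k,l}_k$, that is, the case $m=k$. Put $N(\xi,\eta)=\sum_m\eta_mN_m(\xi)$ for $\eta\in\Xi$. This matrix depends on $\eta$ only through its $(3,3)$ block, which is $Q(\eta)$.

**Lemma 4.** *Let $W$ be invertible. If a scheduling sequence satisfies $L(\xi(0))\succeq0$ and $N(\xi(t),\xi(t+1))\succeq0$ for all $t\ge0$, then (6) holds along it.*

**Proof.** Let $w\equiv0$ and $x(0)\in\mathcal S(\xi(0))$. Set

$$U_t=\big(\mathsf{He}(W)-Q(\xi(t))\big)[\theta(t)].$$

The matrix in this form is the leading block of $N(\xi(t),\xi(t+1))$, so $U_t\ge0$. At time $t$, (3) gives

$$\begin{aligned}
0\le N(\xi,\xi^+)[\theta,-\theta^+,\theta^+,-z,z]&=U_t-2(\theta^+)^\top W\theta^++Q(\xi^+)[\theta^+]-2\|z\|_2^2+\|z\|_2^2\\
&=U_t-U_{t+1}-\|z\|_2^2,
\end{aligned}$$

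the terms in $Z(\xi)$ and $F(\xi)$ having cancelled. Summing over $t$ bounds the cost by $U_0$. At time $0$, (8) gives

$$0\le L(\xi)[1,\theta,-\theta]=\gamma-\operatorname{tr}\Upsilon+\Phi_\Upsilon(\xi)[\theta]-U_0\le\gamma-U_0 .\qquad∎$$

## 5 LMI Feasibility Conditions

We now state the two theorems. Part *i* of each has the hypotheses of [GMFP]. In part *ii*, case (a) is the corrected condition and case (b) is the printed one.

**Theorem 1.** *Let $P^k=P_{init}$ for all $k$, and let $\Phi$ be given by (7a).*

*i. Suppose that, for all $i,j,k$,*

$$T_i^k\succ0,\qquad\phi_i-\operatorname{tr}\Lambda_i-\operatorname{tr}\Gamma_i>0,\qquad\{M_i^{k,l}\}\succ0,\qquad\{R_j^{k,l}\}\succeq0. \tag{9}$$

*Then $W$ is invertible, the sets $\mathcal S(\xi)$ are bounded, and (2) satisfies (4) and (5).*

*ii. Suppose that $W$ is invertible and $\{L^{k,l}\}\succeq0$.*

- *(a) If $\{N_m^{k,l}\}\succeq0$ for each $m$, then (6) holds along every scheduling sequence.*
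- *(b) If $\{N_k^{k,l}\}\succeq0$, then (6) holds along every sequence for which $Q(\xi(t))$ is constant. This covers all constant sequences, and it covers all sequences if $Q^1=\dots=Q^{N_\xi}$.*

*In particular, i and ii(a) together solve Problem 1.*

**Proof.** *i.* By convexity and Lemma 1, (9) implies the hypotheses of Lemma 3.

*ii.* Lemma 1 gives $L(\xi)\succeq0$. In case (a) it gives $N_m(\xi)\succeq0$ for each $m$, so $N(\xi,\eta)\succeq0$ for all $\xi,\eta\in\Xi$. In case (b) it gives $N(\xi,\xi)\succeq0$, and $N(\xi,\xi^+)=N(\xi,\xi)$ whenever $Q(\xi^+)=Q(\xi)$. In both cases Lemma 4 applies. ∎

For Problem 2, [GMFP] use rescaled matrices. Let $\bar T_i^k$ be $T_i^k$ with its last row replaced by $[\,e_i^\top P^k\ \ \phi_i^{-1}]$. Let $\bar M_i^{k,l}$ be $M_i^{k,l}$ with $\Gamma_i$ replaced by a multiplier $\bar\Gamma_i$, and $E^k$ by $\phi_i^{-1}E^k$. The starred blocks change accordingly.

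**Theorem 2.** *Let $W$ and $P_0^k$ be given, and let $\Phi$ be given by (7b), with $\Lambda_i,\Pi_j,\Upsilon\succ0$.*

*i. Suppose that, for all $i,j,k$,*

$$\bar T_i^k\succ0,\qquad\begin{bmatrix}\phi_i^{-1}-\operatorname{tr}\bar\Gamma_i&*\\ \phi_i^{-1}\mathbf 1&\Lambda_i^{-1}\end{bmatrix}\succeq0,\qquad\{\bar M_i^{k,l}\}\succ0,\qquad\{R_j^{k,l}\}\succeq0. \tag{10}$$

*Then $W$ is invertible, the sets $\mathcal S(\xi)$ are bounded, and (2) satisfies (4) and (5).*

*ii. Statements ii(a) and ii(b) of Theorem 1 hold for this $\Phi$ as well.*

*In particular, i and ii(a) together solve Problem 2.*

**Proof.** *i.* Put $\Gamma_i=\phi_i^2\bar\Gamma_i$. Evaluating the second matrix in (10) at $(\phi_i,-\Lambda_i\mathbf 1)$ gives $\phi_i-\operatorname{tr}\Gamma_i-\operatorname{tr}\Lambda_i\ge0$. Moreover,

$$T_i^k[\theta,s]=\bar T_i^k[\theta,\phi_is],\qquad M_i^{k,l}[\theta,w,p,q]=\bar M_i^{k,l}[\theta,\phi_iw,p,q].$$

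Hence $T_i^k\succ0$ and $\{M_i^{k,l}\}\succ0$. Lemmas 1 and 3 now apply as before.

*ii.* The proof of Theorem 1*ii* used $\Phi$ only through (8). ∎

**Remark 1 (The corrected index).** The parameter dependent inequality derived in [GMFP] correctly has $Q(\xi^+)$ in its $(3,3)$ block. The error occurs when that inequality is expanded as a polynomial in $\xi$ alone, which identifies $\xi^+$ with $\xi$. Condition (a) keeps the two apart. It adds no variables and multiplies the number of LMIs involving $N$ by $N_\xi$.

**Remark 2 (The variables $V_i^k$ are redundant).** Delete the last block row and column of $M$ and replace $\mathsf{He}(V)$ by $X$. Call the result $\hat M$. Then $M[\theta,w,-v,v]=\hat M[\theta,w,-v]$ for every $V$. For $V=X$,

$$M[\theta,w,p,q]=\hat M[\theta,w,p]+X[p+q].$$

Thus $\{M_i^{k,l}\}\succ0$ holds for some $V_i^k$ if and only if $\{\hat M_i^{k,l}\}\succ0$. Meijer et al. (2023) make a similar observation for poly-quadratic stability conditions.

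## 6 Counterexample to the Printed Performance Condition

The following example shows that the restriction on the sequence in *ii*(b) cannot be dropped. It plays no part in the proofs above.

Let $0<\varepsilon\le1/128$ and $a=1-2\varepsilon$. Take $n_x=n_p=N_\xi=2$, $\gamma=2$ and

$$A^1=\begin{bmatrix}0&0\\ a&0\end{bmatrix},\quad A^2=\begin{bmatrix}0&a\\ 0&0\end{bmatrix},\quad B^k=0,\quad E^k=\varepsilon I,\quad C^k=\tfrac12I,\quad D^k=0,$$

$$G=I,\qquad H_x=\tfrac12[\,I\ \ {-I}\,]^\top,\qquad H_u=0.$$

**Proposition 1.** *For this system, with $W=P_{init}=P_0^k=I$, the LMIs of parts i and ii(b) are jointly feasible in both theorems. Nevertheless, every set of the form (2) that satisfies (4) violates (6) along some scheduling sequence, with cost greater than $1/(64\varepsilon)\ge\gamma$. Hence neither Problem 1 nor Problem 2 has a solution when performance is required.*

**Proof.** *Feasibility.* Choose $P^k=I$, $\bar K^k=0$, $\phi_i=1$, $\Pi_j=\frac12I$, $\Upsilon=I$ and

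$$\Lambda_1=\operatorname{diag}(\tfrac\varepsilon3,a),\quad\Gamma_1=\operatorname{diag}(\varepsilon,\tfrac\varepsilon3),\quad X_1=\operatorname{diag}(1-\tfrac\varepsilon2,\tfrac3\varepsilon),\quad Q^1=\operatorname{diag}(1,\tfrac32).$$

Obtain $\Lambda_2,\Gamma_2,X_2,Q^2$ by swapping the diagonal entries. Set $Y_i=X_i^{-1}$, $V_i^k=X_i$, $Z^k=Q^k$ and $F^k=I$. For Theorem 2, take $\bar\Gamma_i=\Gamma_i$, $\Lambda_i^0=\Lambda_i$, $\Pi_j^0=\Pi_j$ and $\Upsilon^0=\Upsilon$.

Then $\Phi_\Lambda^{k,l}=\Lambda$ for each multiplier in both theorems, $\bar T=T$, $\bar M=M$, and no matrix depends on $l$. Swapping the two coordinates exchanges $A^1$ and $A^2$. It therefore suffices to treat $i=1$, and to treat $k=1$ in $N$. Taking Schur complements reduces the conditions to the following checks.

- The second conditions in (9) and (10) hold because $\operatorname{tr}\Lambda_1+\operatorname{tr}\Gamma_1=1-\varepsilon/3<1$.
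- $T_1^k\succ0$ because $e_1^\top X_1e_1<1$.
- $M_1^{k,l}\succ0$ because, for both values of $k$,
$$A^k\Lambda_1^{-1}(A^k)^\top+\varepsilon^2\Gamma_1^{-1}\preceq\operatorname{diag}\big(1-\varepsilon,\ \tfrac3\varepsilon(a^2+\varepsilon^2)\big)\prec X_1.$$
- $R_j^{k,l}\succeq0$ because $1-2\|H_x^\top e_j\|_2^2=\frac12$.
- $L^{k,l}\succeq0$ because $\operatorname{tr}\Upsilon=\gamma$ and $Q^k\succeq I$.
- $N_1^{1,l}\succeq0$ because
$$2I-Q^1-(A^1)^\top(Q^1)^{-1}A^1-\tfrac14I=\operatorname{diag}\big(\tfrac34-\tfrac23a^2,\ \tfrac14\big)\succ0.$$

*Failure of (6).* The input has no effect on $x$ or $z$. Let $\mathcal S$ be any set of the form (2) that satisfies (4), and let $\xi(t)$ alternate $e_1,e_2,e_1,\dots$.

Start from $x(0)=0\in\mathcal S(e_1)$ and apply $w(t)=e_2,e_1,e_2,\dots$. Then

$$x(2s)=\varepsilon(1+a+\dots+a^{2s-1})\,e_1\in\mathcal S(e_1)\qquad\text{for all }s\ge1.$$

These points converge to $\frac12e_1$. Since $\mathcal S(e_1)$ is closed, it contains $\frac12e_1$.

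Now start from $x(0)=\frac12e_1$, with the same scheduling sequence and $w\equiv0$. Then $\|z(t)\|_2=a^t/4$, so

$$\sum_{t=0}^\infty\|z(t)\|_2^2=\frac1{16(1-a^2)}=\frac1{64\varepsilon(1-\varepsilon)}>\frac1{64\varepsilon}.\qquad∎$$

Letting $\varepsilon\to0$ shows that the printed LMIs imply no cost bound in terms of $\gamma$ alone.

## 7 Conclusion

The PD-RCI conditions of [GMFP] were proved by evaluating each averaged LMI at an explicit vector. The invariance and constraint guarantees hold as originally stated. The printed performance LMIs are valid when $Q(\xi(t))$ is constant, but can fail otherwise. Giving the $(3,3)$ block of $N$ its own vertex index restores the guarantee for arbitrary parameter variation.

## References

Blanchini, F. & Miani, S. (2015). *Set-Theoretic Methods in Control*. Birkhäuser.

Daafouz, J. & Bernussou, J. (2001). Parameter dependent Lyapunov functions for discrete time systems with time varying parametric uncertainties. *Systems & Control Letters* 43, 355–359.

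de Oliveira, M. C., Bernussou, J. & Geromel, J. C. (1999). A new discrete-time robust stability condition. *Systems & Control Letters* 37(4), 261–265.

Gupta, A., Köroğlu, H. & Falcone, P. (2019). Computation of low-complexity control-invariant sets for systems with uncertain parameter dependence. *Automatica* 101, 330–337.

[GMFP] Gupta, A., Mejari, M., Falcone, P. & Piga, D. (2023). Computation of parameter dependent robust invariant sets for LPV models with guaranteed performance. *Automatica* 151, 110920. arXiv:2009.09778.

Kothare, M., Balakrishnan, V. & Morari, M. (1996). Robust constrained model predictive control using linear matrix inequalities. *Automatica* 32(10), 1361–1379.

Meijer, T. J., Dolk, V. S. & Heemels, W. P. M. H. (2023). Efficient Lyapunov-based stabilizability and detectability tests: From LTI to LPV systems. arXiv:2303.10633.

Mejari, M. & Gupta, A. (2023). Direct data-driven computation of polytopic robust control invariant sets and state-feedback controllers. arXiv:2303.18154.

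Mejari, M., Gupta, A. & Piga, D. (2023). Data-driven computation of robust invariant sets and gain-scheduled controllers for linear parameter-varying systems. arXiv:2309.01814.

Mulagaleti, S. K., Mejari, M. & Bemporad, A. (2023). Parameter-dependent robust control invariant sets for LPV systems with bounded parameter-variation rate. arXiv:2309.02384.

Oliveira, R. & Peres, P. L. D. (2005). Stability of polytopes of matrices via affine parameter-dependent Lyapunov functions: Asymptotically exact LMI conditions. *Linear Algebra and its Applications* 405, 209–228.
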